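# Subgraph Counting in the Shuffle Model with Colluding Users: A Dichotomy and Optimal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling lets a data collector estimate subgraph counts under edge differential privacy after one round of messages, with no trusted curator. In an open social network, however, some users may collude with the collector. The best error achievable in this setting has not been known, even for triangles or 4-cycles.

We determine it for these two patterns and for large classes of others. On bounded-degree graphs with $n$ users, a constant fraction of whom collude, a connected pattern can be counted with error independent of $n$ if and only if it is a star or a triangle. When the fraction exceeds $2/3$, the optimal mean squared errors for cycles of length 3, 4, 6, and at least 8 are $\Theta(1)$, $\Theta(n)$, $\Theta(n^{3/2})$, and $\Theta(n^2)$. With maximum degree $d$ and $t$ colluders, where $t$ may be almost linear in $n$, the optimum is $\Theta(d^2)$ for triangles and $\tilde\Theta(d^4+td^3)$ for 4-cycles. All guarantees are information-theoretic.

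## 1 Introduction

Counts of triangles, 4-cycles, and other small patterns describe how a social network clusters. They also depend on individual friendships, which edge DP (Differential Privacy) is designed to protect. A trusted curator can release these counts with error that depends only on the maximum degree $d$. Under local DP the error grows with the number $n$ of users, and the most accurate algorithms need several rounds [7, 11, 19].

Imola, Murakami, and Chaudhuri [20] proposed using a shuffler to obtain accuracy in a single round. Their unbiased wedge shuffling algorithms have MSE (Mean Squared Error) $O(n^3d^2)$ for triangles and $O(n^3d^2+n^2d^6)$ for 4-cycles. A curator achieves $O(d^2)$ and $O(d^4)$. Their work raises three questions. How much of this gap is necessary? Which other patterns can be counted? Can one round of shuffling replace interaction?

If no user colludes with the collector, any central mechanism can be simulated in the shuffle model [5]. But a collector may control some accounts. The standard requirement is therefore *robust* privacy [2]: the shuffled messages of the honest users must be private on their own. Wedge shuffling meets this requirement once its noise is calibrated to the number of honest users.

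We show that under robust privacy the answers depend on the shape of the pattern. Call a pattern *two-hop* if it has a node whose closed neighborhood touches every edge.

**Theorem 1.1.** *Fix a connected pattern $H$, a bound $d$ at least its maximum degree, $\varepsilon\in(0,1]$, and $\beta\in(0,1)$. Let $0<\delta\le 1/n$. Among one-round shuffle protocols that provide $(\varepsilon,\delta)$-edge DP against $\lfloor\beta n\rfloor$ colluders, the optimal MSE for counting $H$ is*

1. *$\Theta(1)$ if $H$ is a star or a triangle, and $\Omega(n)$ otherwise;*
2. *$\Theta(n)$ if $H$ is any other two-hop pattern;*
3. *$\Theta(n^{3/2})$ if $H$ is the 6-cycle and $\beta>2/3$;*
4. *$\Theta(n^2)$ if $H$ has two edges at distance at least 3.*

The last rate is that of always answering zero. The theorem covers all trees, cliques, and complete bipartite graphs. It also covers all cycles except $C_5$ and $C_7$, and all connected patterns on at most five nodes except $C_5$.

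**Our Contributions.**

- We prove lower bounds for subgraph counting under collusion. For $t$ colluders they are $\Omega(t)$ and $\Omega(t^2)$, and a three-party argument gives the intermediate rate $\Omega(n^{3/2})$ (Section 4).
- We count triangles with the curator's MSE $O(d^2/\varepsilon^2)$ against any constant fraction of colluders, in polynomial time (Section 5).
- We show that the optimal MSE for 4-cycles is $\tilde\Theta(d^4+td^3)$ for $t$ up to order $n/\log(1/\delta)$. Thus central accuracy survives about $d$ colluders and no more (Section 6).
- We give an efficient algorithm for every pattern, which matches the lower bounds in cases 2 and 3 (Section 7).

Proofs are in the appendices.

## 2 Related Work

**Private Subgraph Counting.** The best one-round shuffle variances we know of are $O(n^2d+nd^3)$ for triangles and $O(n^2d^2+nd^{4.5})$ for 4-cycles; see [12] and Table 1 of [14]. Eden et al. [11] prove local-model lower bounds for triangles. Hu et al. [18] count trees with interaction. Chen and Peng [7] show that the optimal interactive local error for a connected $k$-node pattern is $\tilde\Theta(\sqrt n\,d^{k-2})$. By Theorem 1.1, robust one-round shuffling and interactive local DP are therefore incomparable. The former is polynomially better for triangles and polynomially worse for long paths and cycles.

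**Shuffle Model and Collusion.** The shuffle model is due to [8, 10], and robust privacy to [2]. Our $\Omega(t)$ bound adapts the reconstruction arguments of [9, 24]. Our two stronger bounds use hidden matchings, as in communication complexity [13], but bound the posterior through privacy rather than message length.

Halevi et al. [15] introduced additive randomized encodings and a robust version that reveals only a residual function. Bitansky et al. [5] construct statistical encodings without robustness, and Bitansky and Freizeit [26] construct robust ones under computational assumptions. We build directly the two robust statistical encodings that we need. Our lower bounds show that no such encoding can give central accuracy in general.

**Non-private Subgraph Counting.** Section 7 combines color-coding [1] with random-sign sketches from data streams [23]. Related hashing appears in [7, 18]. Fractional covers also govern the space needed for non-private sketching [22].

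## 3 Preliminaries

### 3.1 Notation

Let $\mathcal G_{n,d}$ be the set of undirected graphs on the users $[n]$ with maximum degree at most $d<n$. User $i$ knows her neighbor list $(a_{ij})_{j\in[n]}$ and has degree $d_i$.

A *pattern* $H$ is a fixed connected graph with $k\ge2$ nodes and maximum degree at most $d$. Let $f^H(G)$ be the number of its copies in $G$, not necessarily induced. We write $N[v]$ for a closed neighborhood in $H$. The distance between two edges is the least distance between their endpoints. The all-ones matrix is $J$, and TV is total variation distance. Tildes hide powers of $\log(n/(\varepsilon\delta))$.

### 3.2 Differential Privacy in the Shuffle Model

In a one-round protocol, each user computes messages from her identity, her list, private coins, and public randomness $\rho$. The collector sees $\rho$ and the multiset of all messages. Tags allow several shuffles to run in parallel, as in [20].

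Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Definition 3.1.** A protocol is *$t$-robust $(\varepsilon,\delta)$-edge DP* if the following holds for every fixed coalition $B$ of at most $t$ users. Call the other users *honest*, and let $M$ be the multiset of their messages. If $G,G'\in\mathcal G_{n,d}$ differ in one edge between honest users, the laws of $(\rho,M)$ under $G$ and $G'$ are $(\varepsilon,\delta)$-close.

Requiring privacy only on $\mathcal G_{n,d}$ strengthens the lower bounds. Appendix E extends our algorithms' privacy to all graphs. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/n$. We use two known tools.

**Fact 3.2 (Secure summation [3, 21]).** Elements of $\mathbb Z_Q$ can be summed in one round with $\mathrm{polylog}(nQ/\eta)$ bits per user. The shuffled messages of any set of users can be simulated, within TV distance $\eta$, from the sum of their inputs.

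**Fact 3.3 (Distributed noise [3]).** For $t<n$ there are i.i.d. symmetric integer noise shares, any $n-t$ of which sum to a discrete Laplace variable of scale $\Delta/\varepsilon$. All $n$ shares have total variance at most $\frac{n}{n-t}\cdot\frac{2\Delta^2}{\varepsilon^2}$. Adding such Laplace noise to each coordinate of an integer query of $\ell_1$-sensitivity $\Delta$ gives $\varepsilon$-DP.

A simulation error $\eta$ adds at most $(1+e^\varepsilon)\eta$ to $\delta$. We always choose these errors small enough that their total fits within $\delta$. We also clip estimates to $[0,n^k]$. Decoding failures of probability $O(n^{-2k})$, including modular wraparound, then add only $O(1)$ to the MSE.

### 3.3 Utility Metric

Let $\mathrm{MSE}^*_H(n,d,t)$ be the infimum, over $t$-robust $(\varepsilon,\delta)$-edge DP protocols, of
$$\max_{G\in\mathcal G_{n,d}}\mathbb E\big[(\hat f-f^H(G))^2\big].$$
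Accuracy is measured when everyone follows the protocol. Hidden constants may depend on $H$ and, in lower bounds, on $\varepsilon$.

## 4 Lower Bounds under Collusion

### 4.1 Technical Motivation

In one round, honest messages cannot depend on the edges inside the coalition. The coalition can therefore keep those messages, rewire its own edges, and rerun the collector as often as it likes.

This is informative when a copy of $H$ can contain both an honest edge and a coalition edge. Such a copy has two disjoint edges. The only connected graphs without two disjoint edges are stars and the triangle.

**Theorem 4.1.** *If $H$ has two disjoint edges, then $\mathrm{MSE}^*_H=\Omega(t)$. For $d\ge3$, $\mathrm{MSE}^*_{C_4}=\Omega(d^4+td^3)$.*

### 4.2 Our Approach: Planting in Hidden Matchings

For stronger bounds, we hide a random matching among the honest users. Its posterior mean obeys two constraints. The first comes from privacy, and the second from the prior.

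**Lemma 4.2.** *Let $X$ be a uniform $m\times m$ permutation matrix independent of $\rho$, with $m\ge2$, and let $M$ be generated from $(X,\rho)$. Suppose that values of $X$ differing by a transposition give $(\varepsilon',\delta')$-close laws of $(\rho,M)$. Put $P=\mathbb E[X\mid\rho,M]-J/m$. Then, for every real matrix $U$,*
$$\mathbb E\|P\|_F^2\le e^{\varepsilon'}+m\delta',\qquad \mathbb E\big[\langle P,U\rangle^2\mid\rho\big]\le\frac{\|U\|_F^2}{m-1}.$$

We then plant copies of $H$ one at a time. If $H$ has two distant edges, each copy moves the collector's view by $O(1/m)$ in TV distance. For a cycle through three independently hidden matchings, each copy moves it by $O(m^{-3/4})$.

**Theorem 4.3.** *If $H$ has two edges at distance at least 3, then $\mathrm{MSE}^*_H=\Omega(t^2)$.*

**Theorem 4.4.** *If $H\in\{C_6,C_7\}$ and $t\ge\lceil2n/3\rceil$, then $\mathrm{MSE}^*_H=\Omega(n^{3/2})$.*

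These bounds place no limit on communication or computation.

## 5 Triangle Counting Based on Token Games

### 5.1 Overview

For each triple of users, we reveal its triangle indicator plus random masks. The masks of all triples add up to Laplace noise.

The difficulty is that a colluder in the triple might try both values of one of her edges. Subtracting the two results would expose the opposite edge. We prevent this by using the fact that both endpoints know each edge: inconsistent claims will produce a uniform value.

### 5.2 Token Games

Fix a prime $q$ and a finite set $\Gamma$ of tokens. Each participant $i$ chooses a set $S_i\subseteq\Gamma$ and a payload $w_i\in\mathbb F_q$. The *outcome* of a group $A$ is $(\bigcup_{i\in A}S_i,\,w)$. Here $w=\sum_{i\in A}w_i$ if the group's sets are pairwise disjoint, and $w$ is a fresh uniform value otherwise.

**Lemma 5.1.** *A token game can be run in one round with $|\Gamma|\,\mathrm{polylog}(nq|\Gamma|/\eta)$ bits per user. The shuffled messages of any group can be simulated from its outcome, and the collector obtains the payload of the outcome of all participants. Both statements hold within TV distance $\eta$.*

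An *equality test* for two values in a set $\Sigma$ uses a fresh copy of $\Sigma$ as tokens. One user takes $\{x\}$ and the other takes $\Sigma\setminus\{y\}$. These sets are disjoint exactly when $x=y$.

### 5.3 One Triple

**Algorithm.** Consider users $1,2,3$ with masks $r_i\in\mathbb F_q$. Write $a=a_{12}$, $b=a_{23}$, and $c=a_{13}$. Call $(u,v)\in\mathbb Z_{2q}^2$ *valid* if $v-u\in\{0,1\}$. Every valid pair satisfies
$$\lceil u/2\rceil-\lfloor v/2\rfloor=(u\bmod2)(v\bmod2)\quad\text{in }\mathbb F_q.\tag{1}$$

A *configuration* is a triple $(x,u,v)$ with $x\in\{0,1\}$ and $(u,v)$ valid. It claims that $a=x$, $c=u\bmod2$, and $b=v\bmod2$. Its *parts* for users $1,2,3$ are $(x,u)$, $(x,v)$, and $(u,v)$.

> **Algorithm 1.**
> 1. Each user guesses her part uniformly among its $4q$ possible values.
> 2. Users 1 and 2 run an equality test on $x$, users 1 and 3 on $u$, and users 2 and 3 on $v$.
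> 3. There is one more token for each invalid pair $(u_0,v_0)$. User 1 takes it if her $u=u_0$. User 2 takes it if her $v=v_0$. User 3 takes it if her $u\ne u_0$ and $v\ne v_0$.
> 4. A user *matches* if her guess agrees with her two true edge bits. Matching users $1,2,3$ send payloads $r_1+a\lceil u/2\rceil$, $r_2-a\lfloor v/2\rfloor$, and $r_3$. A user who does not match sends a uniform payload.
> 5. Run $O(q^4\log(q/\eta))$ independent games in parallel with the same masks. Output the most frequent payload.

**Theoretical Properties.** The tokens in step 3 check validity without telling user 1 or user 2 the edge opposite her.

**Lemma 5.2.** *Algorithm 1 outputs $abc+r_1+r_2+r_3$ with probability at least $1-\eta$. For nonempty $A\subseteq\{1,2,3\}$, the messages of $A$ can be simulated within TV distance $\eta$ from $y_A=abc+\sum_{i\in A}r_i$ and the edge bits known to users outside $A$.*

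### 5.4 Triangle Counting

**Algorithm.** Let $Q$ be a product of distinct primes, each $O(\log(n/\varepsilon))$, that exceeds a sufficiently large polynomial in $n/\varepsilon$.

> **Algorithm 2.**
> 1. User $i$ draws a noise share $z_i$ as in Fact 3.3, with $\Delta=d$.
> 2. She draws masks $r_{i,T}\in\mathbb Z_Q$ for the triples $T\ni i$, uniformly subject to $\sum_Tr_{i,T}=z_i$.
> 3. Every triple runs Algorithm 1 modulo each prime factor of $Q$.
> 4. The collector combines the residues, adds the results over all triples, and takes the representative in $(-Q/2,Q/2]$.

**Theoretical Properties.**

**Theorem 5.3.** *For every $t<n$, Algorithm 2 is $t$-robust $(\varepsilon,\delta)$-edge DP, uses $\tilde O(n^2)$ bits per user, and has MSE $O\big(\frac n{n-t}\cdot\frac{d^2}{\varepsilon^2}\big)$.*

Even a curator has MSE $\Omega(d^2)$ (Appendix A.1). The bound is thus optimal for fixed $\varepsilon$ and any constant fraction of colluders.

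## 6 4-Cycle Counting Based on Graph-Dependent Noise

### 6.1 Overview

For a function $F$ of all users' inputs, the *residual function* is obtained by fixing the honest inputs and leaving the coalition's inputs free [15]. Token games can restrict the coalition's knowledge to this function.

**Lemma 6.1.** *Let $t<n/3$, $\eta>0$, and let $F$ have finite domain. Some one-round shuffle protocol computes $F$ with probability at least $1-\eta$. For every coalition of size at most $t$, its honest messages can be simulated from the residual function within TV distance $\eta$.*

It remains to make the residual function private. A single noise value fails, because it cancels when the coalition compares two rewirings. We instead add a random function of the graph. As in private function release [16], we represent the effect of one honest edge by a small shift of its coefficients.

### 6.2 4-Cycle Counting

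**Algorithm.** Let $L=\lceil4\ln(4/\delta)\rceil$, $1\le t\le n/L$, and $p=1/(4td)$.

Pad the list of user $i$ with $d$ bits, the first $d-d_i$ of which are ones. Every padded list then has exactly $d$ ones. Let $\phi(G)$ be the concatenation of the padded lists.

Let $\Theta=[4td]^{n(n+d)}$. For $\theta\in\Theta$, let $\theta_\ell\in\{0,1\}$ indicate whether its $\ell$-th entry equals 1. For uniform $\theta$ these are independent Bernoulli$(p)$ bits. Put $\chi_\theta(\phi)=(-1)^{\sum_\ell\theta_\ell\phi_\ell}$.

> **Algorithm 3.**
> 1. Public randomness selects $L$ committees of $L$ seats. Each seat goes to an independent uniform user.
> 2. For each committee $g$ and each $\theta$, every seat draws a uniform sign. The first seat also draws a discrete Gaussian with variance parameter $\sigma^2/|\Theta|$. Let $Z_{g,\theta}$ be the product of the Gaussian and the signs.
> 3. Use Lemma 6.1 to compute $F=f^{C_4}(G)+\sum_{g,\theta}Z_{g,\theta}\chi_\theta(\phi(G))$. Set $F=0$ if the submitted lists do not form a graph in $\mathcal G_{n,d}$.

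Here $\sigma^2$ is a sufficiently large constant times $(d^4+td^3)\log(1/\delta)/\varepsilon^2$. Appendix C specifies the discretization.

**Theoretical Properties.**

**Theorem 6.2.** *Algorithm 3 is $t$-robust $(\varepsilon,\delta)$-edge DP and has MSE $O\big((d^4+td^3)\log^2(1/\delta)/\varepsilon^2\big)$.*

This matches Theorem 4.1 up to logarithms. The communication is at least exponential, so the algorithm serves only to identify the optimal error.

## 7 Counting General Patterns Based on Star Sketches

### 7.1 Overview

Users sum hashed tables of the stars they see, and the collector multiplies the tables. The error is governed by
$$\tau(H)=\min\Big\{\sum_{j\in[k]}\mu_j:\ \mu\ge0,\ \text{every edge of $H$ has an endpoint $v$ with}\sum_{j\in N[v]}\mu_j\ge1\Big\}.$$

### 7.2 Pattern Counting

**Algorithm.** Fix an optimal $\mu$ and a vertex cover $U$ of $H$ whose nodes satisfy the inequality. Let $U_j=\{v\in U:j\in N[v]\}$, which is nonempty, and let $b_j=\lceil n^{\mu_j}\rceil$.

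Public randomness independently gives each user $x$ a uniform color $j\in[k]$. It then gives her a uniform bucket in $[b_j]$ and signs $(s_v(x))_{v\in U_j}$ that are uniform subject to having product 1.

A *$v$-star* is a tuple of users $(x_j)_{j\in N[v]}$ in which $x_j$ has color $j$ and $x_v$ is adjacent to all the others. Its *cell* is its tuple of buckets, and its *sign* is $\prod_js_v(x_j)$. The center $x_v$ knows all her stars.

> **Algorithm 4.**
> 1. For each $v\in U$, securely sum a table $T_v$ indexed by $\prod_{j\in N[v]}[b_j]$. Each user adds the sign of each of her $v$-stars to its cell, and adds a noise share to every cell.
> 2. The collector computes $\hat Y=\sum_{z\in\prod_j[b_j]}\prod_{v\in U}T_v[z|_{N[v]}]$ and outputs $k^k\hat Y/|\mathrm{Aut}(H)|$.

**Theoretical Properties.**

**Theorem 7.1.** *For fixed $H,d,\varepsilon$ and $\beta<1$, Algorithm 4 is $\lfloor\beta n\rfloor$-robust $(\varepsilon,\delta)$-edge DP and has MSE $O(n^{\tau(H)})$.*

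A two-hop pattern has $\tau=1$: put weight 1 on the node in its definition. Weight $1/2$ on alternate nodes gives $\tau(C_6)\le3/2$. With these weights each table has $O(n)$ cells, so each user sends $\tilde O(n)$ bits.

### 7.3 Summary

We can now assemble Theorem 1.1. Its lower bounds are those of Section 4 and Appendix A.1. A star count is a sum of functions of single degrees, so Facts 3.2 and 3.3 give MSE $O(1)$. Theorem 5.3 handles triangles, and Theorem 7.1 handles cases 2 and 3. In case 4, answering zero suffices because $f^H=O(n)$.

**Table 1.** MSE for triangles and 4-cycles, with fixed $\varepsilon$, $d\ge3$, and $t\le n/L$.

| Pattern | Wedge shuffling, unbiased [20] | Later bounds [12, 14] | Optimum with $t$ colluders | Curator |
|---|---|---|---|---|
| Triangle | $O(n^3d^2)$ | $O(n^2d+nd^3)$ | $\Theta(d^2)$ | $\Theta(d^2)$ |
| 4-cycle | $O(n^3d^2+n^2d^6)$ | $O(n^2d^2+nd^{4.5})$ | $\tilde\Theta(d^4+td^3)$ | $\Theta(d^4)$ |

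## 8 Conclusion

When a constant fraction of users collude, one round of shuffling matches a curator exactly for stars and triangles. Every other connected pattern loses a polynomial factor in $n$, and patterns with two distant edges admit no sublinear error.

The classification of the exponents is not complete. For $\beta>2/3$, our results place the MSE of $C_5$ between $n$ and $n^{3/2}$, and that of $C_7$ between $n^{3/2}$ and $n^2$. We also leave open the rate for $C_6$ with smaller coalitions, and an efficient algorithm attaining Theorem 6.2.

## A Proofs of Statements in Section 4

### A.1 Elementary Facts

**One bit.** Suppose the two values of a uniform bit $x$ give $(\varepsilon,\delta)$-close views. Every guess of $x$ then errs with probability at least $(1-\delta)/(1+e^\varepsilon)$. By rounding, every real estimate satisfies
$$\mathbb E(\hat x-x)^2\ge c_\varepsilon:=\frac1{8(1+e^\varepsilon)}.\tag{2}$$
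Hence neighboring graphs whose counts differ by $\Delta$ force MSE $\Omega(\Delta^2)$, even for a curator. Deleting an edge from a copy of $H$ gives $\Omega(1)$, which covers bounded $t$ in the $\Omega(t)$ and $\Omega(t^2)$ claims. Deleting an edge from a clique on $d+1$ nodes gives $\Omega(d^2)$ for triangles and, for $d\ge3$, $\Omega(d^4)$ for 4-cycles.

**Planting.** Let $Z\ge0$ be a function of a random input, and let $W$ be a view generated from that input. Reweighting the input law by $Z/\mathbb EZ$ reweights the law of $W$ by $\mathbb E[Z\mid W]/\mathbb EZ$. The law of $W$ therefore moves by TV distance
$$\frac{\mathbb E\,\big|\mathbb E[Z\mid W]-\mathbb EZ\big|}{2\,\mathbb EZ}.\tag{3}$$

**Testing.** Suppose two input laws give outputs within TV distance $1/4$. Suppose also that the count is at most $a$ under the first and at least $a+g$ under the second, each with probability at least $0.9$. The two error probabilities of the test with threshold $a+g/2$ sum to at least $3/4$. So under one law the estimate errs by at least $g/2$ with probability at least $1/4$. The worst-case MSE is then at least $g^2/16$.

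In all constructions below, unused users are isolated.

### A.2 Proof of Theorem 4.1

Consider graphs $G(x,y)\in\mathcal G_{n,d}$ with the following structure. The bits $x\in\{0,1\}^r$ specify $r$ distinct edges between honest users, the bits $y$ specify edges inside the coalition, and all other edges are fixed. Suppose
$$f^H(G(x,y))=\langle\Lambda x,y\rangle+g(x)+h(y),$$
where $\Lambda$ is linear and $\|\Lambda x\|_2\ge\lambda\|x\|_2$ for all real $x$. We claim that
$$\mathrm{MSE}\ge c_\varepsilon\lambda^2r/4.\tag{4}$$

Take $x$ and $y$ uniform. The honest view $(\rho,M)$ does not depend on $y$, and the coalition's lists do not depend on $x$. From the view we can therefore compute
$$\Phi(y)=\mathbb E[\hat f\mid\rho,M,y]-h(y),\qquad w_j=2\,\mathbb E_y[(2y_j-1)\Phi(y)].$$
Bessel's inequality gives
$$\|w-\Lambda x\|_2^2\le4\,\mathbb E_y\big(\Phi(y)-\langle\Lambda x,y\rangle-g(x)\big)^2.$$
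By Jensen's inequality, the right side has expectation at most $4\,\mathrm{MSE}$. The least-squares solution $\hat x=\Lambda^+w$ thus has $\mathbb E\|\hat x-x\|_2^2\le4\,\mathrm{MSE}/\lambda^2$. Applying (2) to each coordinate proves (4).

**General patterns.** Let $e,e'$ be disjoint edges of $H$. Take $\lfloor t/k\rfloor$ disjoint copies of $H$. In copy $i$, keep $e$ if $x_i=1$ and keep $e'$ if $y_i=1$. The endpoints of the copies of $e'$ collude. Since $H$ is connected, the count is $\langle x,y\rangle$, and (4) gives $\Omega(t)$.

**4-cycles.** Let $s$ be the largest power of two with $s\le d/3$. If $t<6s$, then $td^3=O(d^4)$ and the curator's bound suffices.

Otherwise, let $W$ be an $s\times s$ Hadamard matrix, and put $R=[\,(J+W)/2\ \ (J-W)/2\,]$. This is a 0/1 matrix with $RR^\top=s(J+I)/2\succeq(s/2)I$.

Build $m=\lfloor t/(6s)\rfloor$ disjoint blocks. Each has honest layers $V_1,V_2$ of size $s$ and colluding layers $V_3,V_4$ of size $2s$. Join $V_1$ to $V_4$ and $V_2$ to $V_3$ according to $R$. Join $V_1$ to $V_2$ by a variable matrix $X$, and $V_4$ to $V_3$ by a variable matrix $Y$. All degrees are at most $3s\le d$.

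A 4-cycle containing both an $X$-edge and a $Y$-edge has one node in each layer. There are $\langle R^\top XR,Y\rangle$ such cycles in a block. So (4) applies with $\lambda=s/2$ and $r=ms^2$, and gives $\Omega(ms^4)=\Omega(td^3)$. ∎

### A.3 Proof of Lemma 4.2

View $X$ as a permutation and fix $i$. Guess $X(i)$ by sampling from its posterior. This succeeds with probability $\mathbb E\sum_j\Pr[X(i)=j\mid\rho,M]^2$.

Let $X'$ be $X$ with its values at $i$ and at a uniform $\ell\in[m]$ exchanged. Then $X'$ is independent of $\ell$, so $X(i)=X'(\ell)$ is uniform and independent of $X'$. Applied to a view generated from $X'$, the same rule finds $X(i)$ with probability $1/m$. By privacy, the original success probability is at most $e^{\varepsilon'}/m+\delta'$.

Summing over $i$ bounds $\mathbb E\|P+J/m\|_F^2$ by $e^{\varepsilon'}+m\delta'$. The rows and columns of $P$ sum to zero, so $\|P+J/m\|_F^2=\|P\|_F^2+1$. This proves the first claim.

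The second follows from conditional Jensen and the permutation variance bound $\mathrm{Var}\langle X,U\rangle\le\|U\|_F^2/(m-1)$ [17]. ∎

In the next two proofs, a transposition changes $O(1)$ honest edges. Performing deletions before insertions stays inside $\mathcal G_{n,d}$. Group privacy and $\delta\le1/n$ then give $e^{\varepsilon'}+m\delta'\le K$ for a constant $K\ge1$. This remains true if part of the permutation is fixed.

### A.4 Proof of Theorem 4.3

**The instance.** Let $e,e'$ be at distance at least 3. Let $R_1$ consist of the endpoints of $e$ and their neighbors, and let $R_2$ be the remaining nodes of $H$. The endpoints of $e'$ and their neighbors lie in $R_2$. Hence no edge between $R_1$ and $R_2$ touches $e$ or $e'$.

Let $m=2\lfloor t/(2k)\rfloor$. Take $m$ copies of $H[R_1]$ and $m$ copies of $H[R_2]$. Given a permutation $X$, join the $i$-th copy of the first to the $X(i)$-th copy of the second as in $H$. Given sets $S,T\subseteq[m]$ of size $m/2$, keep $e$ only in the copies indexed by $S$, and $e'$ only in those indexed by $T$. The count is $\mathbf1_S^\top X\mathbf1_T$.

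The $4m$ endpoints of the copies of $e$ and $e'$ collude. Honest lists depend only on $X$, and coalition lists only on $(S,T)$. So the output can be generated from $W=(\rho,M,S,T)$.

**Planting one copy.** Define $D_j$ as follows. Choose $j$ uniform pairs $(i,\ell)$ with distinct first and distinct second coordinates. Then choose $(X,S,T)$ uniformly subject to $X(i)=\ell$, $i\in S$, and $\ell\in T$ for each pair.

Let $j\le m/4$. Fix the first $j$ pairs and remove their indices. Under $D_j$, what remains is a uniform permutation of size $m'=m-j$ and two independent uniform subsets of size $h=m/2-j$. Let $Z=\mathbf1_S^\top X\mathbf1_T$ on these indices. Planting one more pair reweights their law by exactly $Z/\mathbb EZ$. Moreover,
$$\mathbb EZ=h^2/m'\ge m/16,\qquad \mathbb E[Z\mid W]-\mathbb EZ=\mathbf1_S^\top P\mathbf1_T.$$

The vectors $\mathbf1_S$ and $\mathbf1_T$ are independent of each other and of $P$. Each has covariance $c(I-J/m')$, where $c=\frac{h(m'-h)}{m'(m'-1)}\le\frac12$. Since $P$ has zero row and column sums,
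$$\mathbb E(\mathbf1_S^\top P\mathbf1_T)^2=c^2\,\mathbb E\|P\|_F^2\le K/4.$$
By (3), and averaging over the fixed pairs, the outputs under $D_j$ and $D_{j+1}$ are within TV distance $4\sqrt K/m$.

**Planting many copies.** For $r=\lfloor m/(16\sqrt K)\rfloor$, the outputs under $D_0$ and $D_r$ are within TV distance $1/4$. The mean count is $m/4$ under $D_0$. Under $D_r$ it is
$$r+\frac{(m/2-r)^2}{m-r}=\frac{m^2}{4(m-r)}\ge\frac{m+r}4.$$
Both counts are shifted hypergeometric variables with variance at most $m$. By Chebyshev's inequality, the testing fact applies with $g=r/8=\Omega(t)$ once $t$ is large. ∎

### A.5 Proof of Theorem 4.4

**The instance.** Take layers $V_1,\dots,V_6$ of size $m=\lfloor n/7\rfloor$. For $i=1,2,3$, join $V_{2i-1}$ to $V_{2i}$ by a permutation matrix $X_i$. Join $V_2$ to $V_3$, $V_4$ to $V_5$, and $V_6$ to $V_1$ by identity matchings. For $C_7$, subdivide each edge of the last matching. The count is $\mathrm{tr}(X_1X_2X_3)$.

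Partition all users into three groups of size at least $\lfloor n/3\rfloor$, with $V_{2i-1}\cup V_{2i}$ in group $i$. The multiset $M_i$ sent by group $i$ depends on the graph only through $X_i$. Each group is the complement of an allowed coalition, so Lemma 4.2 applies to each $M_i$. The output can be generated from $W=(\rho,M_1,M_2,M_3)$.

**Planting one copy.** Let $D_j$ plant $j$ uniform disjoint copies of $H$, each passing once through the layers, and complete the permutations uniformly. Fix $j\le m/2$ planted copies. What remains is three independent uniform permutations of size $m'=m-j$.

Planting another copy reweights their law by $Z=\mathrm{tr}(X_1X_2X_3)$, which has mean 1. Given $\rho$, the pairs $(X_i,M_i)$ are independent. Since $P_iJ=JP_i=0$,
$$\mathbb E[Z\mid W]-1=\mathrm{tr}(P_1P_2P_3).$$

Fix $\rho$. Let $\Sigma_i$ be the second-moment matrix of $P_i$, viewed as a vector, and let $K_i=\mathrm{tr}\,\Sigma_i$. Lemma 4.2 gives $\mathbb E_\rho K_i\le K$ and $\|\Sigma_i\|_{\rm op}\le1/(m'-1)$. Hence $\|\Sigma_i\|_F^2\le K_i/(m'-1)$.

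The matrix $Q_i=\mathbb E[P_i\otimes P_i\mid\rho]$ has the same entries as $\Sigma_i$, rearranged. By independence,
$$\mathbb E\big[\mathrm{tr}(P_1P_2P_3)^2\mid\rho\big]=\mathrm{tr}(Q_1Q_2Q_3)\le\prod_{i=1}^3\|Q_i\|_F\le\prod_{i=1}^3\Big(\frac{K_i}{m'-1}\Big)^{1/2}.$$
Take square roots and average over $\rho$ using Hölder's inequality. This gives
$$\mathbb E\,|\mathrm{tr}(P_1P_2P_3)|\le\big(K/(m'-1)\big)^{3/4}.$$

**Planting many copies.** By (3), each planted copy moves the output by $O(m^{-3/4})$. So for some $r=\Theta(m^{3/4})$, the outputs under $D_0$ and $D_r$ are within TV distance $1/4$.

Under $D_j$, the count is $j$ plus the number of fixed points of a uniform permutation, which has mean 1. The count is thus at most 10 with probability at least $0.9$ under $D_0$, and always at least $r$ under $D_r$. The testing fact gives MSE $\Omega(r^2)=\Omega(n^{3/2})$. ∎

## B Proofs of Statements in Section 5

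### B.1 Proof of Lemma 5.1

Let $\lambda=\lceil\log_2(2/\eta)\rceil$. For each $\gamma\in S_i$, user $i$ draws uniform $\alpha_{i\gamma},\zeta_{i\gamma}\in\mathbb F_q^\lambda$. For the other tokens she sets both vectors to zero. Using Fact 3.2, she contributes all these vectors and the scalar $w_i+\sum_\gamma\langle\alpha_{i\gamma},\zeta_{i\gamma}\rangle$.

For a group $A$, let $\alpha_\gamma$, $\zeta_\gamma$, and $e$ be the sums of these contributions. Put $w=e-\sum_\gamma\langle\alpha_\gamma,\zeta_\gamma\rangle$. The vectors $(\alpha_\gamma,\zeta_\gamma)$ are uniform on the union of the group's sets and zero elsewhere. If the sets are disjoint, then $w=\sum_{i\in A}w_i$.

Suppose instead that $i,j\in A$ share a token $\gamma$. Condition on $\zeta_{i\gamma}+\zeta_{j\gamma}$ and on all vectors other than these two. This fixes all the summed vectors. Now $w$ is a constant plus $\langle\alpha_{i\gamma}-\alpha_{j\gamma},\zeta_{i\gamma}\rangle$. It is therefore uniform unless $\alpha_{i\gamma}=\alpha_{j\gamma}$, which has probability at most $\eta/2$.

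Thus the group's sum can be simulated from its outcome. The collector outputs $w$ for the group of all participants. ∎

### B.2 Proof of Lemma 5.2

The three parts of a configuration take each token exactly once. Conversely, two or three guesses give disjoint sets only if they are parts of one configuration. For users 1 and 2, this follows from the test on $x$ and the tokens of step 3. For the other two pairs, it follows from their equality test.

**Correctness.** Exactly $q$ configurations match all three edge bits. The guesses form one of them with probability $q/(4q)^3=1/(64q^2)$. In that case the payload is $abc+r_1+r_2+r_3$, by (1). Otherwise it is uniform. Hoeffding's inequality and a union bound over $\mathbb F_q$ justify step 5.

**Simulation.** By Lemma 5.1, it suffices to sample the outcome of $A$ in one game, since the games are independent given the inputs. The guesses do not depend on the inputs, and intersecting sets give a uniform payload.

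If $|A|=3$, the preceding paragraph describes the outcome in terms of $y_A$. If $|A|=1$, the other users know all three edge bits, so $y_A$ determines the user's whole input.

Let $|A|=2$ and condition on disjoint sets. Their union is determined by the third user's part of the resulting configuration, so condition on this part too. Exactly two configurations have this part, and they are equally likely. They make opposite claims about the edge inside $A$.

If the part disagrees with the third user's edge bits, some member of $A$ does not match, and the payload is uniform. Otherwise both members match in exactly one of the two configurations. The payload is then uniform with probability $1/2$. With the remaining probability, by (1), it equals
$$y_A\ \ (A=\{1,2\}),\qquad y_A-a\lceil u/2\rceil\ \ (A=\{2,3\}),\qquad y_A+a\lfloor v/2\rfloor\ \ (A=\{1,3\}).$$
Each expression uses only $y_A$, the third user's edge bits, and her part. ∎

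### B.3 Proof of Theorem 5.3

The values of all triples sum to $f^{C_3}(G)+\sum_iz_i$ modulo $Q$. Chebyshev's inequality makes wraparound sufficiently unlikely, and Fact 3.3 gives the MSE. Each user belongs to $O(n^2)$ triples, each of polylogarithmic cost.

Fix a coalition $B$. For each triple $T$ containing an honest user, put
$$y_T=\mathbf1[T\text{ is a triangle}]+\sum_{i\in T\setminus B}r_{i,T}.$$
By Lemma 5.2, the honest messages can be simulated from $(y_T)$ and the edges touching $B$. Those edges are the same in both neighboring graphs.

Given $z_i$, the mask vector of user $i$ is uniform on a coset of the zero-sum vectors supported on her triples. Any two honest users share a triple, so these subgroups generate all zero-sum vectors. Hence $(y_T)$ is uniform subject to its total.

That total is the number of triangles containing an honest user, plus at least $n-t$ noise shares. One edge changes this number by at most $d$. Fact 3.3 now gives privacy. ∎

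## C Proofs of Statements in Section 6

### C.1 Proof of Lemma 6.1

We use the theorem of [4, 25]. For $t<n/3$, any finite function can be delivered to user 1 by a synchronous protocol over private pairwise channels, with perfect security against $t$ malicious users. In particular, fix any coalition strategy. The joint law of the coalition's view and the honest output depends on the honest inputs only through the residual function. We pad the protocol so that all messages have fixed lengths.

**The game.** Encode the range of $F$ in a prime field. Each user uniformly guesses the complete two-way transcript on each of her channels. The two ends of each channel run an equality test on their guesses.

She then runs her program with fresh coins on the guessed incoming messages. She *passes* if all her outgoing messages agree with her guesses. A passing user has payload 0, except that user 1 uses her output. A user who does not pass has a uniform payload.

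**Simulation.** The guesses do not depend on the inputs. If two honest users disagree about their channel, the honest payload is uniform. Otherwise, condition on the honest guesses for channels to the coalition, which determine the union of tokens. The transcripts between honest users are then uniform over a set whose size $N$ does not depend on the inputs.

Consider the real execution in which the coalition sends the messages guessed for it. Fix the honest coins. By induction on rounds, all honest users pass exactly when two conditions hold:

- the transcripts between honest users are those of this execution;
- the coalition receives the guessed messages in this execution.

So the probability that all pass with payload sum $y$ is $1/N$ times the probability that the coalition receives those messages and the honest output is $y$. (Take this output to be 0 if user 1 colludes.) This probability depends only on the residual function. In every other case the payload is uniform. Lemma 5.1 gives the simulation.

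**Correctness.** With no coalition, the same calculation shows that the payload equals $F$ with a fixed positive probability and is otherwise uniform. Run enough independent games in parallel on the same inputs, and output the most frequent payload. ∎

### C.2 Proof of Theorem 6.2

**Committees.** A committee is entirely honest with probability at least $(1-1/L)^L\ge1/4$. It lies entirely in $B$ with probability at most $L^{-L}$. So, except with probability $(3/4)^L+L^{1-L}\le\delta/2$, every committee has an honest seat and some committee $g^*$ is entirely honest. Fix such committees. Since $L\ge4$, Lemma 6.1 applies.

**The residual function.** Let $G'$ be $G$ plus an edge $\{i,j\}$ between honest users. Valid coalition lists must agree with the honest lists. They are therefore described by a graph $Y$ on $B$ that keeps the coalition's degrees at most $d$. The same graphs $Y$ are valid for $G$ and $G'$. Write $G_Y$ and $G'_Y$ for the resulting graphs.

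Factor $\chi_\theta(\phi(G_Y))=\chi^{\rm hon}_\theta\,\chi_\theta(Y)$ into the contributions of the honest and coalition lists. In each committee, absorb $\chi_\theta^{\rm hon}$ into the sign of one honest seat. This leaves the joint law of the honest signs and Gaussians unchanged. The other committees now contribute a random function that is independent of $g^*$ and has the same law under $G$ and $G'$. So it suffices to prove privacy of
$$Y\longmapsto f^{C_4}(G_Y)+\sum_\theta Z_\theta\chi_\theta(Y),\tag{5}$$
where the $Z_\theta$ are independent discrete Gaussians.

**Representing the effect of an edge.** A new 4-cycle has the form $i,u,w,j$. Therefore
$$\Delta(Y):=f^{C_4}(G'_Y)-f^{C_4}(G_Y)=c+\sum_{\ell\in I}\phi_\ell(G_Y).$$
Here $I$ indexes the list entries $a_{uw}$ for distinct $u,w\in B$ adjacent to $i$ and $j$, respectively. The constant $c$ counts the other new cycles. Both $c$ and $|I|$ are at most $d^2$.

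The coalition's padded lists contain exactly $d|B|$ ones for every $Y$. Hence $\lambda:=\mathbb E_\theta\chi_\theta(Y)=(1-2p)^{d|B|}\ge1/2$ does not depend on $Y$. For $\ell\in I$, direct calculation gives
$$\mathbb E_\theta[(p-\theta_\ell)\chi_\theta(Y)]=\phi_\ell(G_Y)\,\frac{2p(1-p)\lambda}{1-2p}.$$
Thus $\Delta(Y)=\mathbb E_\theta[\psi(\theta)\chi_\theta(Y)]$ for every valid $Y$, where
$$\psi(\theta)=\frac1\lambda\Big(c+\frac{1-2p}{2p(1-p)}\sum_{\ell\in I}(p-\theta_\ell)\Big),\qquad \mathbb E_\theta\psi^2\le4\Big(c^2+\frac{|I|}{4p}\Big)\le4(d^4+td^3).$$
Replacing $G$ by $G'$ in (5) is therefore the same as shifting each $Z_\theta$ by $\psi(\theta)/|\Theta|$. This shift has squared norm at most $4(d^4+td^3)/|\Theta|$.

**Noise calibration.** The possible shifts form a finite set of rational vectors. Let $D$ be a common denominator, and take the Gaussians on $D^{-1}\mathbb Z$. By [6], independent discrete Gaussians with parameter $s^2$ have variance at most $s^2$. They are also $(\varepsilon,\delta/4)$-close to their shift by a lattice vector $v$ once $s^2$ is a sufficiently large constant times $\|v\|_2^2\log(1/\delta)/\varepsilon^2$. Our choice of $\sigma$ meets this condition.

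To make the inputs finite, condition the Gaussians on a sufficiently large symmetric interval. This changes their joint law arbitrarily little and does not increase their variance. Privacy follows. The total noise has mean zero and variance at most $L\sigma^2$, which gives the MSE. ∎

## D Proofs of Statements in Section 7

We prove Theorem 7.1. Constants may depend on $H,d,\varepsilon,\beta$.

**Privacy.** Each user belongs to $O(1)$ stars. Adding an edge creates $O(1)$ stars, all centered at its endpoints. The tables therefore have $\ell_1$-sensitivity $O(1)$. Facts 3.2 and 3.3 give privacy with independent, mean-zero noise of variance $O(1)$ in each cell.

**Coloring error.** Let $Y$ count the embeddings of $H$ that send each node $j$ to a user of color $j$. Then $\mathbb EY=k^{-k}|\mathrm{Aut}(H)|f^H(G)$. There are $O(n)$ embeddings, and each meets $O(1)$ others, so $\mathrm{Var}\,Y=O(n)$. Since $\tau(H)\ge1$, it remains to show that $\mathbb E(\hat Y-Y)^2=O(n^{\tau(H)})$.

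**Expanding the estimator.** Fix the colors and buckets. A *term* of $\hat Y$ is specified by $z$, a set $S\subseteq U$, and a $v$-star in cell $z|_{N[v]}$ for each $v\in S$. Its value is the product of these stars' signs and the noise in the corresponding cells of the other tables.

Call a term *aligned at $j$* if $U_j\subseteq S$ and all stars indexed by $U_j$ have the same user of color $j$. Terms aligned at every $j$ have value 1 and correspond exactly to the embeddings counted by $Y$. So $\hat Y-Y$ is the sum of the other terms, which we call *stray*.

**Each stray term correlates with $O(1)$ stray terms.** Suppose stray terms $\omega,\omega'$ have $\mathbb E[\omega\omega']\ne0$, where the expectation is over signs and noise. They must use the same noise variables. In particular, they have the same $S$.

For a user $x$ of color $j$, let $A_x\subseteq U_j$ index the stars of $\omega$ that contain $x$. Define $A'_x$ likewise for $\omega'$. Averaging over the signs of $x$ forces $A_x\triangle A'_x\in\{\emptyset,U_j\}$. This has two consequences. First, $\omega$ and $\omega'$ are aligned at the same colors. Second, at a non-aligned color, every user in $\omega'$ also appears in $\omega$.

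Given $\omega$, a star of $\omega'$ containing a non-aligned color thus has $O(1)$ possibilities. So does any star linked to it by a chain of shared aligned colors. These are all the stars of $\omega'$. Otherwise, the remaining stars would use only aligned colors, and no other $N[v]$ with $v\in U$ would meet those colors. The sets $N[v]$, $v\in U$, form a connected hypergraph on $[k]$, so $\omega'$ would be aligned everywhere, a contradiction.

The stars and noise cells determine $z$, so there are $O(1)$ choices of $\omega'$. Each correlation is $O(1)$ in absolute value. Hence $\mathbb E(\hat Y-Y)^2$ is at most a constant times the expected number of terms.

**Counting terms.** Fix the colors, $z$, and $S$. Split a tuple of stars into connected clusters, linking two stars when they share a user. There are $O(n^c)$ tuples with $c$ clusters.

Choose one star from each cluster. These stars have disjoint users, and each lands in its required cell with probability $\prod_{j\in N[v]}b_j^{-1}\le1/n$. So the tuple forms a term with probability at most $n^{-c}$. Each pair $(z,S)$ therefore contributes $O(1)$ terms in expectation. The number of such pairs is $O(\prod_jb_j)=O(n^{\tau(H)})$. ∎

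## E Privacy without a Degree Promise

At a polynomial cost in communication, each algorithm can be run as one secure vector sum in which every user contributes to every coordinate.

Let $w$ be a sufficiently large even integer of order $\log(1/\delta)/\varepsilon$. User $i$ draws $\xi_i$ by adding discrete Laplace noise of scale $1/\varepsilon$ to $w/2$ and clipping to $[0,w]$. If $d_i>d+\xi_i$, she contributes a uniform vector. Otherwise she runs the algorithm with degree bound $d'=d+w+1$. On $\mathcal G_{n,d}$ everyone runs the algorithm, so its accuracy is that for $d'$.

Consider arbitrary graphs differing in one honest edge. If some honest degree exceeds $d'$ in one graph, it is at least $d'$ in both. The honest sum is then uniform in both.

Otherwise all honest degrees are at most $d'$. Our privacy proofs use the degree promise only for honest users, so the unmodified honest sum is private. The users' decisions are $(2\varepsilon,\delta)$-DP, because only two degrees change. The actual sum is a post-processing of these two objects. The protocol is therefore $t$-robust $(3\varepsilon,O(\delta))$-edge DP on all graphs, and rescaling the parameters restores $(\varepsilon,\delta)$.
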